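\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Enc}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\GME}{C_{\operatorname{GME}}}
\newcommand{\hGME}{\widehat{C}_{\operatorname{GME}}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{Sharp Isometry Rates for Geometry-Preserving Encoders\\ in Latent Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

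\begin{document}
\maketitle

\begin{abstract}
Latent generative models need an encoder that compresses the data without deforming it. Lee, O'Neill, Zou, Calder and Lerman train such an encoder with the Gromov-Monge embedding (GME) cost. They prove that a $C^k$ encoder of an $m$-dimensional manifold with cost $\eps$ has mean squared local distortion $O(\eps^{(2k-4)/(2k+m)})$. We determine the optimal rate, jointly in $\eps$ and the latent dimension $d$. It is
\[
\min\Big\{\eps^{\frac{4k-4}{4k+m}},\ \eps\,(d/\eps)^{\frac{m+4}{4k+2m}}\Big\},
\]
with constants independent of the ambient dimension. We also prove that the encoder preserves every pairwise distance up to relative error $O(\eps^\theta\min\{d,1+\log(1/\eps)\}^{1-\theta})$, where $\theta=(k-1)/(2k+m)$. Both bounds are attained for every $d\ge m+2$. The second multiplies the known exponent for decoder conditioning by more than $m+1$. It extends to encoders trained on a finite sample, and it removes the additive distortion terms from the known Wasserstein bound on the generated distribution.
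\end{abstract}

\section{Introduction}

A latent generative model (LGM) learns a distribution of low-dimensional codes and then decodes its samples. If the encoder contracts part of the data, the decoder must expand it again, and errors made in the latent space grow accordingly. It is therefore useful to know what the training loss of an encoder says about its geometry.

The Geometry-Preserving Encoder/Decoder (GPE) framework of \citet{gpe} trains the encoder alone, using the GME cost of \citet{gme}. This cost compares the distance between two random data points with the distance between their codes. The central estimate of the framework \citep[Theorem~9]{gpe} bounds the mean squared local distortion by $\eps^{(2k-4)/(2k+m)}$, where $\eps$ is the cost. Bounds on the Jacobian and on the conditioning of decoder training follow from it.

That proof fixes one point of a pair and expands the distance error in the other. However, the error is smooth in both points at once. It also comes from the difference of two Gram kernels, one of which has rank at most $d$. We use these two facts to obtain the optimal rates, which Table~\ref{tab} compares with the earlier ones. We prove the following.

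\begin{itemize}
\item The local isometry exponent improves for every $m$ and $k$, and improves further when the latent dimension is bounded. The constants involve neither the ambient dimension nor the covariance spectrum of the data (Theorem~\ref{thm:local}).
\item A small cost makes the encoder bi-Lipschitz on all pairs, with no additive slack and no exceptional set. The empirical cost suffices, even for an encoder chosen after seeing the sample (Theorem~\ref{thm:global}).
\item Both rates are optimal in $\eps$ and $d$, including the logarithm of $1/\eps$ (Theorem~\ref{thm:lower}).
\item These results give the optimal rate for decoder conditioning (Corollary~\ref{cor:decoder}), and a generation error bound in which the GME cost only multiplies the latent error (Theorem~\ref{thm:lgm}).
\end{itemize}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|}
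\hline
Quantity & \citet{gpe} & This paper\\ \hline
Mean squared local distortion & $\eps^{1-\frac{m+4}{2k+m}}$ & $\eps^{1-\frac{m+4}{4k+m}}$\\
\quad for bounded $d$ & $\eps^{1-\frac{m+4}{2k+m}}$ & $\eps^{1-\frac{m+4}{4k+2m}}$\\
\quad for a fixed data distribution & $\eps^{1-\frac{m+4}{2k+m}}$ & $\eps^{1-\frac1k}$\\ \hline
Uniform Jacobian error, bounded $d$ & $\eps^{\frac{k-2}{(2k+m)(m+1)}}$ & $\eps^{\frac{k-1}{2k+m}}$\\ \hline
\end{tabular}
\caption{Rates in the GME cost $\eps$. Each entry in the last column has a matching lower bound.}
\label{tab}
\end{table}

\subsection{Related works}

\subsubsection{Geometry-preserving encoders}
The closest work is \citet{gpe}, whose June 2026 version we follow for definitions and numbering. We know of no earlier improvement of its rates and of no matching lower bounds. \citet{braunsmann} study the limit of a distortion and bending loss on nearby pairs, and \citet{zhan} add explicit injectivity and bi-Lipschitz penalties. The analyses of latent diffusion by \citet{gu} and of latent smoothing by \citet{leeluo} take bi-Lipschitz or isometry conditions on the encoder as hypotheses. Here we derive quantitative conditions of this kind from the training loss.

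\subsubsection{Stability of multidimensional scaling}
Passing from squared distances to Gram matrices by double centering is classical \citep{torgerson}. \citet{ajp} bound the Procrustes distance between two configurations in terms of their Gram matrices, and \citet{maystre} give a tight bound in terms of the rank. These results control positions on average. They do not control derivatives or the relative error of short distances. Our result for a fixed distribution (Proposition~\ref{prop:fixed}) combines the regression of one configuration on the other, as in \citet{ajp}, with interpolation. Its constant depends on the smallest variance of the data, and removing that dependence is the main task of this paper.

\subsubsection{Interpolation inequalities and mixed smoothness}
Our double dyadic decomposition is the standard tool of hyperbolic cross approximation \citep{dtu}. Traces of functions of mixed smoothness are studied by \citet{ky}, and logarithmic factors are known to be necessary in Kolmogorov-type inequalities for mixed derivatives \citep{bkp}. Lemmas~\ref{lem:weighted} and~\ref{lem:lip} are variants of the Gagliardo-Nirenberg inequality \citep{nirenberg} and of sampling inequalities \citep{wr}; we prove the forms we need. One of our lower bounds uses the twist of \citet{nash}.

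\subsection{Structure of the paper}
Section~\ref{sec:notation} fixes the notation and assumptions. Section~\ref{sec:theory} proves the isometry estimates, states their optimality, and treats the decoder. Section~\ref{sec:lgm} bounds the generation error, and Section~\ref{sec:conclusion} concludes. The appendices prove the two interpolation lemmas, the lower bounds, and the result for a fixed distribution.

\section{Notation}\label{sec:notation}

Let $\M\subset\R^D$ be a compact smooth $m$-dimensional submanifold without boundary, and let $\mu=\rho\vol_\M$ be a probability measure. Fix an integer $k\ge2$ and a number $\Lambda\ge1$, and put $Q=[-1,1]^m$. We write $|\cdot|$ for the Euclidean norm. For a vector-valued map $g$ on a subset of $\R^m$, the norm $\|g\|_{C^k}$ is the supremum of the Euclidean norms of its partial derivatives of orders $0,\dots,k$.

\begin{definition}[Regular data and encoders]\label{def:regular}
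The pair $(\M,\mu)$ is \emph{$(k,\Lambda)$-regular} if $\Lambda^{-1}\le\rho\le\Lambda$ and there are at most $\Lambda$ smooth charts $\psi_a:[-2,2]^m\to\M$ such that
\begin{enumerate}
\item[(i)] $\|\psi_a\|_{C^k}\le\Lambda$ and $|\psi_a(z)-\psi_a(z')|\ge|z-z'|/\Lambda$;
\item[(ii)] any $x,y\in\M$ with $|x-y|\le1/\Lambda$ lie in a common set $\psi_a(Q)$.
\end{enumerate}
For $g:\M\to\R^N$ put $\|g\|_{C^k}=\max_a\|g\circ\psi_a\|_{C^k}$. The class $\Enc^k_\Lambda$ consists of the encoders $T:\M\to\R^d$ with $\|T\|_{C^k}\le\Lambda$.
\end{definition}

Any $\M$, any density bounded above and away from zero, and any $C^k$ encoder satisfy these conditions for some $\Lambda$. We assume throughout that the data are $(k,\Lambda)$-regular. We do not assume that $T$ is injective. Unless stated otherwise, the constants $c,C$ and those implied by $\lesssim,\gtrsim,\asymp$ depend only on $m,k,\Lambda$, and \emph{never on $d$ or $D$}. By the area formula,
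\begin{equation}\label{eq:mass}
\Lambda^{-m-1}\vol(Z)\le\mu(\psi_a(Z))\lesssim\vol(Z)\qquad\text{for Borel sets }Z\subset[-2,2]^m.
\end{equation}

For a probability measure $\pi$ on $\M$, the GME cost is
\[
\GME(T,\pi)=\E_{(x,y)\sim\pi^2}\left(\log\frac{1+|T(x)-T(y)|^2}{1+|x-y|^2}\right)^2,\qquad \GME(T)=\GME(T,\mu).
\]
Given $n\ge2$ independent samples from $\mu$ with empirical measure $\hat\mu_n$, the discrete cost is $\hGME(T)=\frac n{n-1}\GME(T,\hat\mu_n)$. Define
\[
f(x,y)=|T(x)-T(y)|^2-|x-y|^2,\qquad B_x(v)=|dT_x(v)|^2-|v|^2 ,
\]
where $v$ is tangent to $\M$ at $x$. The local and global distortions of $T$ are
\[
A(x)=\E_v\,B_x(v)^2,\qquad \Delta(T)=\sup_{x\ne y}\frac{|f(x,y)|}{|x-y|^2},
\]
with $v$ uniform on the unit tangent sphere. Equivalence of norms on quadratic forms in $m$ variables, and the limit $y\to x$, give
\begin{equation}\label{eq:AB}
A(x)\asymp\max_{|v|=1}B_x(v)^2\le\Delta(T)^2 .
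\end{equation}
All squared distances in the cost lie in $[0,4\Lambda^2]$, so the mean value theorem gives
\begin{equation}\label{eq:log}
\GME(T,\pi)\le\|f\|_{L^2(\pi^2)}^2\le(1+4\Lambda^2)^2\,\GME(T,\pi).
\end{equation}
We write $J_T=\det(dT^\top dT)^{1/2}$ for the Jacobian, and $\Lip$ for the Lipschitz constant with respect to the ambient distance. Both $A$ and $\Delta$ are bounded by a constant, so we always take $0<\eps\le1$.

\section{Sharp isometry properties of GPE}\label{sec:theory}

We first factor the distortion into products whose total size is controlled by the cost. This factorization supplies the dependence on $d$ in both the local and the global estimate.

\subsection{Factorization of the distortion}

Fix a probability measure $\pi$ on $\M$. Let $F:\M\to\R^{d+D}$ be the map $x\mapsto(T(x),x)$ minus its $\pi$-mean, and let $\Gamma=\operatorname{diag}(I_d,-I_D)$. Then $\|F\|_{C^k}\lesssim1$ and
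\begin{equation}\label{eq:fF}
f(x,y)=\big\langle F(x)-F(y),\,\Gamma(F(x)-F(y))\big\rangle .
\end{equation}
Set $K(x,y)=\langle F(x),\Gamma F(y)\rangle$ and $\kappa(x)=K(x,x)$. Let $\Sigma=\int FF^\top d\pi$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $e_i$. For $0\le q\le d$, let $P$ be the orthogonal projection onto the span of $\{e_i:i>q\}$, and define
\begin{equation}\label{eq:uv}
L=\Gamma+\Gamma P-P\Gamma,\qquad u_i=\langle e_i,F\rangle,\qquad v_i=\langle e_i,LF\rangle .
\end{equation}
The matrix $L$ satisfies
\begin{equation}\label{eq:L}
L+L^\top=2\Gamma,\qquad PL=P\Gamma P,\qquad \|L\|_{\rm op}\le3 .
\end{equation}
Thus $L$ has the same quadratic form as $\Gamma$, and the vector-valued maps $(u_i)_i$ and $(v_i)_i$ have $C^k$ norm $\lesssim1$.

\begin{lemma}[Spectral factorization]\label{lem:factor}
Let $T\in\Enc^k_\Lambda$ satisfy $\GME(T,\pi)\le\eps$, and put $\delta=(1+4\Lambda^2)\sqrt\eps$. With $\|\cdot\|$ denoting the norm of $L^2(\pi)$ or $L^2(\pi^2)$:
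\begin{enumerate}
\item[(a)] $\|K\|\le\delta/2$ and $\|\kappa\|\le\delta$;
\item[(b)] $\lambda_{d+1}\le\delta/2$ and $\sum_{i>d}\lambda_i\le\sqrt d\,\delta$;
\item[(c)] $\sum_{i\le q}\lambda_i\|v_i\|^2\le\delta^2$;
\item[(d)] if $q=d$, then $\sum_{i}\|u_i\|\,\|v_i\|\le2\sqrt d\,\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $f(x,y)=\kappa(x)+\kappa(y)-2K(x,y)$, and $K$ has mean zero in each variable. By \eqref{eq:log},
\[
\delta^2\ge\|f\|^2=2\|\kappa\|^2+2\Big(\int\kappa\,d\pi\Big)^2+4\|K\|^2 .
\]
This proves (a), and also $|\int\kappa\,d\pi|\le\delta/2$.

(b) Let $\mathcal K$ and $\mathcal G$ be the integral operators on $L^2(\pi)$ with kernels $K(x,y)$ and $\langle F(x),F(y)\rangle$. The nonzero eigenvalues of $\mathcal G$ are those of $\Sigma$. The kernel of $\mathcal G+\mathcal K$ involves only the first $d$ coordinates of $F$. Hence the orthogonal projection $\Pi$ onto its range has rank at most $d$, and $(I-\Pi)\mathcal G=-(I-\Pi)\mathcal K$. The min-max principle gives $\lambda_{d+1}\le\|\mathcal K\|_{\rm op}\le\delta/2$. Since $\tr(\Pi\mathcal G)\le\sum_{i\le d}\lambda_i$,
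\[
\sum_{i>d}\lambda_i\le\tr((I-\Pi)\mathcal G)=\tr(\Pi\mathcal K)-\int\kappa\,d\pi\le\sqrt d\,\|K\|+\frac\delta2\le\sqrt d\,\delta .
\]

(c) For $i\le q$ we have $L^\top e_i=(I+P)\Gamma e_i$. As $P$ commutes with $\Sigma$, it follows that $\|v_i\|=|\Sigma^{1/2}L^\top e_i|\le2|\Sigma^{1/2}\Gamma e_i|$. Therefore
\[
\sum_{i\le q}\lambda_i\|v_i\|^2\le4\sum_i|\Sigma^{1/2}\Gamma\Sigma^{1/2}e_i|^2=4\tr(\Gamma\Sigma\Gamma\Sigma)=4\|K\|^2\le\delta^2 .
\]

(d) Since $\|u_i\|^2=\lambda_i$, part (c) and Cauchy-Schwarz bound the sum over $i\le d$ by $\sqrt d\,\delta$. By \eqref{eq:L} and (b), the sum over $i>d$ is at most $\|PF\|\,\|P\Gamma PF\|\le\|PF\|^2\le\sqrt d\,\delta$.
\end{proof}

\subsection{Local isometry at the optimal rate}

Our main theorem replaces the rate of \citet[Theorem~9]{gpe}. It also covers $k=2$, where the earlier exponent vanishes. That endpoint needs the following inequality, proved in Appendix~\ref{app:weighted}. Here $\partial$ is the derivative along a fixed unit vector of $\R^m$, and $\|\cdot\|_p$ is the Lebesgue $L^p$ norm.

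\begin{lemma}[Weighted interpolation]\label{lem:weighted}
Let $g_1,\dots,g_N\in C_c^2(\R^m)$ satisfy $\sum_i(\partial^2g_i)^2\le M^2$ pointwise. For all weights $w_i>0$,
\[
\Big\|\sum_iw_i(\partial g_i)^2\Big\|_2\le6M\Big(\sum_iw_i^2\|g_i\|_2^2\Big)^{1/2}.
\]
\end{lemma}

\begin{theorem}[Sharp local isometry]\label{thm:local}
Let $\gamma=\frac{m+4}{4k+2m}$. If $T\in\Enc^k_\Lambda$ and $\GME(T)\le\eps$, then
\[
\int_\M A\,d\mu\le C\,\Phi_d(\eps),\qquad \Phi_d(\eps):=\min\Big\{\eps^{\frac{4k-4}{4k+m}},\ d^{\gamma}\eps^{1-\gamma}\Big\},
\]
where $C$ depends only on $m$, $k$ and $\Lambda$.
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:factor} with $\pi=\mu$ and $q=d$.

\emph{Step 1: localization.} Fix a chart $\psi$ and a direction $\partial$. Choose $\chi\in C_c^\infty((-2,2)^m)$ equal to $1$ on $Q$. For $g:\M\to\R^N$ put $\tilde g=\chi\cdot(g\circ\psi)$, extended by zero. Then $\|\tilde g\|_{C^k}\lesssim\|g\|_{C^k}$, and $\|\tilde g\|_p\lesssim\|g\|_{L^p(\mu)}$ by \eqref{eq:mass}. The function
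\[
b=\langle\partial\tilde F,\Gamma\partial\tilde F\rangle
\]
equals $B_{\psi(z)}(\partial\psi(z))$ for $z\in Q$. A quadratic form on $\R^m$ is determined by its values on a fixed finite set of unit vectors, and the singular values of $d\psi$ are at least $1/\Lambda$. By \eqref{eq:mass} and \eqref{eq:AB}, it therefore suffices to prove $\|b\|_2^2\lesssim\Phi_d(\eps)$.

\emph{Step 2: dyadic decomposition.} Choose $\varphi\in C_c^\infty(\R^m)$ with integral one and vanishing moments of orders $1,\dots,k$. For $j\ge0$ let $\varphi_j=2^{jm}\varphi(2^j\cdot)$ and $\omega_j=\partial(\varphi_j-\varphi_{j-1})$, where $\varphi_{-1}=0$. Then
\begin{equation}\label{eq:omega}
\|\omega_j\|_1\lesssim2^j,\qquad\|\omega_j\|_2\lesssim2^{j(1+m/2)} .
\end{equation}
Taylor's formula gives $\|\varphi_j*\partial\tilde g-\partial\tilde g\|_\infty\lesssim2^{-(k-1)j}\|g\|_{C^k}$. Hence
\begin{equation}\label{eq:dyadic}
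\partial\tilde g=\sum_{j\ge0}\omega_j*\tilde g,\qquad\|\omega_j*\tilde g\|_\infty\lesssim2^{-(k-1)j}\|g\|_{C^k},
\end{equation}
and all terms are supported in a fixed ball. Thus $b=\sum_{j,l\ge0}b_{jl}$ with absolute and uniform convergence, where
\[
b_{jl}=b_{lj}=\langle\omega_j*\tilde F,\ \Gamma(\omega_l*\tilde F)\rangle .
\]

\emph{Step 3: three bounds on each term.} Let $j\le l$, $s=j+l$ and $t=l-j$. By \eqref{eq:dyadic} and the bound on the supports,
\begin{equation}\label{eq:b1}
\|b_{jl}\|_2\lesssim\|b_{jl}\|_\infty\lesssim2^{-(k-1)s}.
\end{equation}

Next, the kernel $\tilde K(y,y')=\langle\tilde F(y),\Gamma\tilde F(y')\rangle$ has norm $\lesssim\delta$ in $L^2(\R^{2m})$, by Lemma~\ref{lem:factor}(a) and \eqref{eq:mass}. Put $H(y,z)=\int\tilde K(y,y')\omega_l(z-y')\,dy'$. Young's inequality gives $\|H\|_{L^2(\R^{2m})}\lesssim2^l\delta$. Since $b_{jl}(z)=\int\omega_j(z-y)H(y,z)\,dy$, we have $|b_{jl}(z)|\le\|\omega_j\|_2\|H(\cdot,z)\|_2$. Consequently
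\begin{equation}\label{eq:b2}
\|b_{jl}\|_2\lesssim2^{j(1+m/2)+l}\,\delta=2^{-mt/4}\,\delta\,2^{(1+m/4)s}.
\end{equation}

Finally, $L+L^\top=2\Gamma$ gives
\[
2b_{jl}=\sum_i\big[(\omega_j*\tilde u_i)(\omega_l*\tilde v_i)+(\omega_l*\tilde u_i)(\omega_j*\tilde v_i)\big].
\]
By Cauchy-Schwarz, Young's inequality and Lemma~\ref{lem:factor}(d), $\|b_{jl}\|_1\lesssim2^s\sqrt d\,\delta$. Together with \eqref{eq:b1}, this yields
\begin{equation}\label{eq:b3}
\|b_{jl}\|_2\le\big(\|b_{jl}\|_1\|b_{jl}\|_\infty\big)^{1/2}\lesssim d^{1/4}\delta^{1/2}\,2^{-(k-2)s/2}.
\end{equation}

\emph{Step 4: summation.} For $a,a',X,Y>0$, splitting the sum where the two terms cross gives
\begin{equation}\label{eq:sum}
\sum_{s\in\mathbb Z}\min\{X2^{as},Y2^{-a's}\}\le C_{a,a'}\,X^{\frac{a'}{a+a'}}\,Y^{\frac{a}{a+a'}} .
\end{equation}
We apply this for each $t\ge0$ with $X=2^{-mt/4}\delta$ and $a=1+m/4$. The remaining sum over $t$ is geometric. Using \eqref{eq:b1} and \eqref{eq:b2}, so that $Y=1$ and $a'=k-1$, we obtain
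\[
\|b\|_2\lesssim\delta^{\frac{4k-4}{4k+m}} .
\]
If $k\ge3$, we may also use \eqref{eq:b2} and \eqref{eq:b3}, with $Y=d^{1/4}\delta^{1/2}$ and $a'=(k-2)/2$. Then $a/(a+a')=2\gamma$, so
\[
\|b\|_2\lesssim\delta^{1-2\gamma}\big(d^{1/4}\delta^{1/2}\big)^{2\gamma}=d^{\gamma/2}\delta^{1-\gamma}.
\]
Since $\delta^2\asymp\eps$, only the second bound for $k=2$ remains.

\emph{Step 5: the endpoint.} For $k=2$ we have $\gamma=1/2$. Write $b=\sum_i\partial\tilde u_i\,\partial\tilde v_i$, and discard the indices for which $\tilde u_i$ or $\tilde v_i$ vanishes identically. Put $w_i=(\|\tilde v_i\|_2/\|\tilde u_i\|_2)^{1/2}$. By Cauchy-Schwarz, Lemma~\ref{lem:weighted} and Lemma~\ref{lem:factor}(d),
\[
\|b\|_2^2\le\Big\|\sum_iw_i(\partial\tilde u_i)^2\Big\|_2\Big\|\sum_iw_i^{-1}(\partial\tilde v_i)^2\Big\|_2\lesssim\sum_i\|\tilde u_i\|_2\|\tilde v_i\|_2\lesssim\sqrt{d\,\eps}.\qedhere
\]
\end{proof}

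If the constant may depend on the covariance of the data, the intrinsic dimension disappears from the exponent. The next result is proved in Appendix~\ref{app:fixed}.

\begin{proposition}[Fixed data distribution]\label{prop:fixed}
Let $\lambda_*$ be the smallest nonzero eigenvalue of the covariance of $\mu$. If $T\in\Enc^k_\Lambda$ and $\GME(T)\le\eps$, then
\[
\int_\M A\,d\mu\le C(m,k,\Lambda,\lambda_*)\,\eps^{1-1/k}.
\]
For every regular $(\M,\mu)$ whose affine hull has dimension at most $d$, this order is attained as $\eps\to0$ by smooth encoders in $\Enc^k_{2\Lambda}$.
\end{proposition}

This proposition does not replace Theorem~\ref{thm:local}. If $d$ is smaller than the dimension of the affine hull, eigenvalue interlacing and Lemma~\ref{lem:factor}(b) give $\lambda_*\le\lambda_{d+1}\lesssim\sqrt\eps$. For an encoder that actually compresses, a constant depending on $\lambda_*$ can therefore absorb any power of $\eps$.

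\begin{remark}[The role of $k$]
The encoder class of \citet{gpe} bounds only two derivatives, while the proof of their Theorem~9 uses a bound on $k$ derivatives. Table~\ref{tab} reads their results with this $C^k$ bound. It cannot be dropped: by Proposition~\ref{prop:fixed}, a $C^2$ bound alone allows no exponent above $1/2$, even for smooth encoders. Under a $C^2$ bound, Theorem~\ref{thm:local} gives $\min\{\eps^{4/(m+8)},\sqrt{d\eps}\}$.
\end{remark}

\subsection{Global isometry from the population and empirical costs}

The global guarantee used by \citet[Theorem~4]{gpe} is a weak bi-Lipschitz condition, which has an additive slack and holds for most pairs. Under smoothness we can control the relative error of every pair. Put
\[
\theta=\frac{k-1}{2k+m},\qquad\Psi_d(\eps)=\eps^\theta\min\{d,\,1+\log(1/\eps)\}^{1-\theta}.
\]
To treat $\mu$ and $\hat\mu_n$ together, call $\pi$ \emph{$h$-dense}, for $0\le h\le1$, if $\pi(\psi_a(Z))\ge(2\Lambda)^{-m-1}r^m$ for every chart and every axis-parallel cube $Z\subset Q$ of side $r\ge h$. By \eqref{eq:mass}, $\mu$ is $0$-dense. The next lemma is proved in Appendix~\ref{app:lip}.

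\begin{lemma}[Lipschitz interpolation]\label{lem:lip}
Let $\pi$ be $h$-dense and let $g:\M\to\R^N$ satisfy $\|g\|_{C^k}\lesssim1$. If $\int\langle w,g\rangle^2d\pi\le\tau$ for every unit vector $w$, then $\Lip(g)\lesssim\tau^\theta+h^{k-1}$, with a constant independent of $N$.
\end{lemma}

\begin{theorem}[Sharp bi-Lipschitz bound]\label{thm:global}
\leavevmode
\begin{enumerate}
\item[(a)] If $T\in\Enc^k_\Lambda$ and $\GME(T)\le\eps$, then $\Delta(T)\le C\Psi_d(\eps)$.
\item[(b)] With probability at least $1-1/n$, simultaneously for all $d$, all $\eps\in(0,1]$ and all $T\in\Enc^k_\Lambda$ with $\hGME(T)\le\eps$,
\[
\Delta(T)\le C\Psi_d(\eps)+C\Big(\frac{\log n}{n}\Big)^{\frac{k-1}m}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We show that if $\pi$ is $h$-dense and $\GME(T,\pi)\le\eps$, then
\begin{equation}\label{eq:det}
\Delta(T)\lesssim\Psi_d(\eps)+h^{k-1}.
\end{equation}
Let $\tau=\max\{\delta,h^{2k+m}\}$, so that $h^{k-1}\le\tau^\theta$. Let $q$ be the number of eigenvalues $\lambda_i>\tau$. By Lemma~\ref{lem:factor}(b) we have $q\le d$, and we use \eqref{eq:uv} with this $q$. For $\ell\ge0$ define
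\[
I_\ell=\{i:2^\ell\tau<\lambda_i\le2^{\ell+1}\tau\},\quad U_\ell=(u_i)_{i\in I_\ell},\quad V_\ell=(v_i)_{i\in I_\ell},\quad\delta_\ell^2=\sum_{i\in I_\ell}\lambda_i\|v_i\|^2_{L^2(\pi)} .
\]
Sums over $\ell$ run over the nonempty blocks, and $N$ denotes their number. Such a block has $2^\ell\sqrt\eps\le2^\ell\tau<\lambda_1\lesssim1$. Hence $N\lesssim\min\{d,1+\log(1/\eps)\}$ and $\sum_\ell(2^\ell\tau)^\theta\lesssim1$. Also $\sum_\ell\delta_\ell^2\le\delta^2$, by Lemma~\ref{lem:factor}(c).

By \eqref{eq:L}, every $w\in\R^{d+D}$ satisfies
\[
\langle w,\Gamma w\rangle=\langle w,Lw\rangle=\langle Pw,\Gamma Pw\rangle+\sum_{i\le q}\langle e_i,w\rangle\langle e_i,Lw\rangle .
\]
Taking $w=F(x)-F(y)$ and using \eqref{eq:fF} gives
\[
\Delta(T)\le\Lip(PF)^2+\sum_\ell\Lip(U_\ell)\Lip(V_\ell).
\]
The functions $u_i$ are orthogonal in $L^2(\pi)$. Thus the second moments of $PF$ and $U_\ell$ in any unit direction are at most $\tau$ and $2^{\ell+1}\tau$, respectively. The total second moment of $V_\ell$ is at most $\delta_\ell^2/(2^\ell\tau)$. Lemma~\ref{lem:lip} yields
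\[
\Lip(PF)\lesssim\tau^\theta,\qquad\Lip(U_\ell)\lesssim(2^\ell\tau)^\theta,\qquad\Lip(V_\ell)\lesssim\frac{\delta_\ell^{2\theta}}{(2^\ell\tau)^\theta}+h^{k-1}.
\]
The size of the eigenvalues cancels in the main term of each product. By H\"older's inequality,
\[
\Delta(T)\lesssim\tau^{2\theta}+\sum_\ell\delta_\ell^{2\theta}+h^{k-1}\lesssim(1+N^{1-\theta})\,\delta^{2\theta}+h^{k-1}.
\]
This proves \eqref{eq:det}, and (a) is the case $\pi=\mu$, $h=0$.

For (b), let $h=C_1(\log n/n)^{1/m}$. If $h>1$ the claim is trivial. Otherwise divide $Q$ into $\lceil8/h\rceil^m$ equal cells, whose side lies in $[2h/9,h/4]$. By the Chernoff bound and \eqref{eq:mass}, the image of a given cell under a given chart receives less than half of its $\mu$-mass from $\hat\mu_n$ with probability at most $\exp(-cnh^m)$. There are at most $\Lambda(9/h)^m$ such images. For $C_1$ large, with probability at least $1-1/n$ this happens for none of them.

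A cube of side $r\ge h$ in $Q$ contains cells of total volume at least $(r/2)^m$. So $\hat\mu_n$ is $h$-dense on this event, which does not depend on $d$, $\eps$ or $T$. Since $\GME(T,\hat\mu_n)\le\hGME(T)$, part (b) follows from \eqref{eq:det}.
\end{proof}

Part (b) does not pass through concentration of the loss. Its sampling term is therefore smaller than $n^{-1/2}$, for large $n$, as soon as $k>1+m/2$.

\subsection{Optimality of the rates}

The next theorem shows that $\Phi_d$ and $\Psi_d$ are the true worst-case orders over regular data. The constructions are in Appendix~\ref{app:lower}.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
For all $m\ge1$ and $k\ge2$ there are $\Lambda_0$ and $c>0$ with the following property. For every $d\ge m+2$ and $\eps\in(0,1]$, each statement below holds for some $(k,\Lambda_0)$-regular data with constant density.
\begin{enumerate}
\item[(a)] Some smooth embedding $T\in\Enc^k_{\Lambda_0}$ has $\GME(T)\le\eps$ and $\int A\,d\mu\ge c\,\Phi_d(\eps)$.
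\item[(b)] Some smooth embedding $T\in\Enc^k_{\Lambda_0}$ has $\GME(T)\le\eps$,
\[
\Delta(T)\ge c\,\Psi_d(\eps)\qquad\text{and}\qquad\frac{\max J_T}{\min J_T}\ge1+c\,\Psi_d(\eps).
\]
\item[(c)] For any $n$ sample points, some $T\in\Enc^k_{\Lambda_0}$ has $\hGME(T)=0$ and $\Delta(T)\ge c\,n^{-(k-1)/m}$.
\end{enumerate}
\end{theorem}

\subsection{Conditioning of decoder training}

The decoder $S$ minimizes $L_{\rm rec}(S)=\E_{x\sim\mu}|S(T(x))-x|^2$. \citet[Theorem~15]{gpe} assume that $T$ is an embedding. They show that the condition number of this problem exceeds the density ratio $\rho_{\max}/\rho_{\min}$ by a factor of at most $\exp(C\eps^{(k-2)/((2k+m)(m+1))})$. Theorem~\ref{thm:global} makes the embedding property a conclusion and gives the optimal factor.

\begin{corollary}[Sharp decoder conditioning]\label{cor:decoder}
There is $\eps_0=\eps_0(m,k,\Lambda)>0$ such that every $T\in\Enc^k_\Lambda$ with $\GME(T)\le\eps\le\eps_0$ is an embedding. Moreover, for all $S$ and $\zeta\ne0$ in $L^2(\vol_{T(\M)};\R^D)$,
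\[
2\rho_{\min}\,e^{-C\Psi_d(\eps)}\le\frac{\frac{d^2}{dt^2}L_{\rm rec}(S+t\zeta)}{\|\zeta\|^2_{L^2(\vol_{T(\M)})}}\le2\rho_{\max}\,e^{C\Psi_d(\eps)} .
\]
For $d\ge m+2$ and $\Lambda\ge\Lambda_0$, the order $\Psi_d(\eps)$ cannot be improved.
\end{corollary}

\begin{proof}
Since $\Psi_d(\eps)\to0$ uniformly in $d$, we can choose $\eps_0$ so that $\Delta=\Delta(T)\le1/2$. Then $T$ is an injective immersion of a compact manifold, and $(1-\Delta)^{m/2}\le J_T\le(1+\Delta)^{m/2}$ by \eqref{eq:AB}. As in \citet{gpe}, a change of variables gives
\[
\frac{d^2}{dt^2}L_{\rm rec}(S+t\zeta)=2\int_{T(\M)}|\zeta|^2\,\Big(\frac{\rho}{J_T}\circ T^{-1}\Big)\,d\vol_{T(\M)},
\]
and the bounds follow. For constant $\rho$, the ratio of the best upper and lower bounds equals $\max J_T/\min J_T$. Optimality thus follows from Theorem~\ref{thm:lower}(b).
\end{proof}

\section{Generation error of GPE in LGM}\label{sec:lgm}

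An LGM draws a sample from a prior $\nu$, applies a latent flow map $R:\R^d\to\R^d$, and decodes with $S$. Its latent error is $\eps_{\rm dif}=W_1(T_\#\hat\mu_n,R_\#\nu)$.

Besides the sampling, latent and reconstruction errors, the bound of \citet[Theorem~16]{gpe} contains additive terms of order at least
\[
\frac{\hGME(T)+n^{-1/2}}{(\log\alpha)^2}+(\alpha^2-1)^{1/2},
\]
where $\alpha>1$ is a free parameter. For every choice of $\alpha$ this is $\gtrsim(\hGME(T)+n^{-1/2})^{1/5}$. The concentration step behind that bound also treats a fixed encoder. We show that the additive terms can be removed once the cost is below a constant, and that the encoder may depend on the sample. The density condition on $R_\#\nu$ below corresponds to their Assumption~1.

\begin{theorem}[Generation error without additive distortion]\label{thm:lgm}
There are $\eps_0,n_0,C>0$, depending only on $m,k,\Lambda$, such that for $n\ge n_0$ the following holds with probability at least $1-1/n$. Every $T\in\Enc^k_\Lambda$ with $\hGME(T)\le\eps\le\eps_0$ is an embedding. For every such $T$, every measurable $S$, and every $R$ such that $R_\#\nu$ has a density at most $\xi_{\max}$ with respect to $\vol_{T(\M)}$,
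\[
W_1\big(\mu,(S\circ R)_\#\nu\big)\le W_1(\mu,\hat\mu_n)+(1+r_n)\,\eps_{\rm dif}+C\xi_{\max}\,\E_{x\sim\mu}|S(T(x))-x|,
\]
where $r_n=C\Psi_d(\eps)+C(\log n/n)^{(k-1)/m}$.
\end{theorem}

\begin{proof}
Work on the event of Theorem~\ref{thm:global}(b), and choose $\eps_0,n_0$ so that $\Delta=\Delta(T)\le1/2$. Then $T$ is an embedding and $\Lip(T^{-1})\le(1-\Delta)^{-1/2}\le1+\Delta$. The measure $\eta=(T^{-1}\circ R)_\#\nu$ therefore satisfies $W_1(\hat\mu_n,\eta)\le(1+\Delta)\eps_{\rm dif}$. Its density with respect to $\mu$ is at most $\xi_{\max}J_T/\rho\le(3/2)^{m/2}\Lambda\,\xi_{\max}$. Coupling $x\sim\eta$ with $S(T(x))$ gives
\[
W_1\big(\eta,(S\circ R)_\#\nu\big)\le\int|S(T(x))-x|\,d\eta(x)\le C\xi_{\max}\,\E_{x\sim\mu}|S(T(x))-x| .
\]
The triangle inequality completes the proof.
\end{proof}

The mean reconstruction error in the last term is the quantity that enters the proof of \citet[Lemma~18]{gpe}. It is at most $L_{\rm rec}(S)^{1/2}$.

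\section{Conclusion}\label{sec:conclusion}

We have found the worst-case local and global distortion of a smooth encoder with a given GME cost, up to constants, in every latent dimension $d\ge m+2$. The global estimate gives the optimal rate for decoder conditioning and a generation bound without additive distortion terms.

Some questions remain. The upper and lower bounds on the sampling term differ by a power of $\log n$. We have not tracked how the constants depend on $m$, $k$ and $\Lambda$. Encoders without bounded second derivatives, such as ReLU networks, are not covered.

\appendix

\section{Proof of Lemma~\ref{lem:weighted}}\label{app:weighted}

\begin{proof}
Order the weights so that $w_1\ge\dots\ge w_N$. Put
\[
W_i=\sum_{j\ge i}w_j(\partial g_j)^2,\qquad W=W_1,\qquad Y=\Big(\sum_iw_i^2g_i^2\Big)^{1/2}.
\]
Then $W^2\le2\sum_iw_i(\partial g_i)^2W_i$. By the ordering and Cauchy-Schwarz,
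\[
|\partial W_i|\le2\sum_{j\ge i}w_j|\partial g_j|\,|\partial^2g_j|\le2M\sqrt{w_iW}.
\]
Integrating by parts and using $W_i\le W$, we get
\begin{align*}
\int W^2&\le-2\int\sum_iw_ig_i\big(\partial^2g_i\,W_i+\partial g_i\,\partial W_i\big)\\
&\le2\int\Big(MYW+2M\sqrt W\sum_i|w_ig_i|\,\sqrt{w_i}\,|\partial g_i|\Big)\le6M\int YW .
\end{align*}
Hence $\|W\|_2\le6M\|Y\|_2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:lip}}\label{app:lip}

\begin{proof}
Since $\Lip(g)=\sup_{|w|=1}\Lip\langle w,g\rangle$, we may take $N=1$. We may also assume $\tau>0$. Treating pairs at distance at most $1/\Lambda$ in a common chart, and all other pairs by the supremum norm, gives
\[
\Lip(g)\lesssim\max_a\sup_Q\big(|g\circ\psi_a|+|\nabla(g\circ\psi_a)|\big).
\]
Fix a chart, a point $z\in Q$ and $0<r\le1$, and write $G=g\circ\psi_a$. Choose an axis-parallel cube $Z\subset Q$ of side $r$ containing $z$. Let $p$ be the Taylor polynomial of $G$ at $z$ of degree $k-1$, so that $|G-p|\lesssim r^k$ on $Z$. Put $M=\max_Z|p|$.

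By scaling and equivalence of norms on polynomials, $|\nabla p|\lesssim M/r$ on $Z$. Hence $|p|\ge M/2$ on a subcube of side $c_1r$, where $c_1=c_1(m,k)>0$. If $c_1r\ge h$, the image of this subcube has $\pi$-mass $\gtrsim r^m$. The subcube then contains a point where $|G|\lesssim\sqrt\tau\,r^{-m/2}$. Thus $M\lesssim r^k+\sqrt\tau\,r^{-m/2}$, and
\[
|G(z)|+|\nabla G(z)|=|p(z)|+|\nabla p(z)|\lesssim r^{k-1}+\sqrt\tau\,r^{-1-m/2}.
\]
Take $r=\max\{\tau^{1/(2k+m)},h/c_1\}$. If $r\le1$, the right side is $\lesssim r^{k-1}\lesssim\tau^\theta+h^{k-1}$. If $r>1$, the claim follows from $\Lip(g)\lesssim1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this appendix constants depend only on $m$ and $k$. Fix a smooth closed hypersurface $\M_0\subset\R^{m+1}$ containing the flat cube $Q\times\{0\}$, which we identify with $Q$. Fix charts for it as in Definition~\ref{def:regular}.

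Let $\xi$ and $\eta$ be smooth vector-valued maps supported in the interior of $Q$, with $C^k$ norms $\lesssim1$, extended by zero to $\M_0$. Suppose that $\eta$ has $q\le d-m-1$ components. Define
\[
\M=\{(z,\xi(z)):z\in\M_0\},\qquad T(z,\xi(z))=(z,\eta(z),0)\in\R^d,
\]
and let $\mu$ be the normalized volume on $\M$. Lifting the charts of $\M_0$ shows that $(\M,\mu)$ is $(k,\Lambda_0)$-regular and that $T\in\Enc^k_{\Lambda_0}$, for some $\Lambda_0=\Lambda_0(m,k)$. The map $T$ is an embedding, and in the coordinate $z$ the measure $\mu$ is comparable to $\vol_{\M_0}$. By \eqref{eq:log},
\[
\GME(T)\lesssim\|f\|^2_{L^2(\M_0^2)},\qquad f(z,z')=|\eta(z)-\eta(z')|^2-|\xi(z)-\xi(z')|^2 .
\]
Over $Q$, the unit tangent vector $v$ in the direction of $z_1$ satisfies
\begin{equation}\label{eq:graph}
B(v)=\frac{|\partial_1\eta|^2-|\partial_1\xi|^2}{1+|\partial_1\xi|^2},
\end{equation}
and the denominator is $\asymp1$. Note also that $d-m-1\asymp d$.

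\begin{proof}[Proof of (a)]
Here the encoder untwists $q$ small bumps. Let
\[
q=\min\big\{d-m-1,\lfloor\eps^{-m/(4k+m)}\rfloor\big\},\qquad h=c_2(\eps/q)^{1/(4k+2m)},
\]
where $c_2\le1$ is a small constant. Then $q\ge1$ and $qh^m\le1$. So $Q$ contains $q$ disjoint open cubes $p_j+(0,h)^m$. Fix a nonzero $\phi\in C_c^\infty((0,1)^m)$, and for $1\le j\le q$ put
\[
\eta_j(z)=h^k\phi\Big(\frac{z-p_j}h\Big),\qquad\xi_j(z)=\eta_j(z)\Big(\cos\frac{z_1}h,\ \sin\frac{z_1}h\Big).
\]
The supports are disjoint, so $\eta=(\eta_j)_j$ and $\xi=(\xi_j)_j$ have $C^k$ norms $\lesssim1$. Since $|\xi|=|\eta|$,
\[
f(z,z')=-2\sum_j\eta_j(z)\eta_j(z')\Big(1-\cos\frac{z_1-z_1'}h\Big).
\]
Hence $\GME(T)\lesssim qh^{4k+2m}$, and $\GME(T)\le\eps$ for small $c_2$. On the other hand, $|\partial_1\xi|^2-|\partial_1\eta|^2=h^{-2}|\eta|^2$. By \eqref{eq:AB} and \eqref{eq:graph},
\[
\int A\,d\mu\gtrsim qh^{4k-4+m}\asymp q^\gamma\eps^{1-\gamma}\asymp\Phi_d(\eps).\qedhere
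\]
\end{proof}

\begin{proof}[Proof of (b)]
Here $q$ pairs of bumps share a center. Their distortions add at the center, while their contributions to $f$ are almost orthogonal. Let
\[
q=\min\Big\{d-m-1,\ 1+\Big\lfloor\frac{\log_2(1/\eps)}{(2k+m)(2+m/2)}\Big\rfloor\Big\},\qquad t=c_3(\eps/q)^{1/(2k+m)},
\]
where $c_3\le2^{-2-m/2}$ is a small constant. Then $t\le2^{-q(2+m/2)}$. For $1\le j\le q$ put $r_j=2^{-j}$ and $s_j=t/r_j\le r_j$.

Choose $\phi\in C_c^\infty(\{|z|<1\})$ with $\phi(z)=z_1$ for $|z|\le1/2$, and let $\phi_r(z)=r^k\phi(z/r)$. Define
\[
U=(\phi_{r_j})_{j\le q},\qquad V=(\phi_{s_j})_{j\le q},\qquad\xi=U+V,\qquad\eta=U-V .
\]
The derivatives of $\phi_r$ of order below $k$ are $O(r)$. Those of order $k\ge2$ are bounded and vanish outside the annulus $r/2<|z|<r$. Since the scales are dyadic, $U$ and $V$ have $C^k$ norms $\lesssim1$.

We have $f(z,z')=-4\langle U(z)-U(z'),V(z)-V(z')\rangle$. For the diagonal terms, $|\phi_r(z)|\lesssim r^{k-1}|z|$ gives
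\[
\|\langle U,V\rangle\|_2\lesssim\sum_jr_j^{k-1}s_j^{k+1+m/2}=t^{k+m/2}\sum_jt\,r_j^{-2-m/2}\lesssim t^{k+m/2}.
\]
For the other terms, $|\int\phi_r\phi_{r'}|\lesssim(rr')^k\min\{r,r'\}^m$ gives
\[
\iint\langle U(z),V(z')\rangle^2\,dz\,dz'=\sum_{i,j}\int\phi_{r_i}\phi_{r_j}\int\phi_{s_i}\phi_{s_j}\lesssim t^{2k+m}\sum_{i,j}2^{-m|i-j|}\lesssim qt^{2k+m}.
\]
Hence $\GME(T)\lesssim qt^{2k+m}$, and $\GME(T)\le\eps$ for small $c_3$.

At $z=0$, the first derivatives of $\xi$ and $\eta$ vanish in all coordinate directions except $z_1$, and
\[
|\partial_1\xi|^2-|\partial_1\eta|^2=4\sum_j(r_js_j)^{k-1}=4qt^{k-1}\asymp q^{1-\theta}\eps^\theta\asymp\Psi_d(\eps).
\]
By \eqref{eq:graph}, at this point $J_T^2=1+B(v)\le1-c\Psi_d(\eps)$. Away from the supports, $J_T=1$. Together with \eqref{eq:AB}, this proves both claims.
\end{proof}

\begin{proof}[Proof of (c)]
Take $\M=\M_0\subset\R^{m+1}\subset\R^d$. The cube $Q$ contains $n+1$ disjoint open balls of radius $r\asymp n^{-1/m}$. One of them, with center $p$, contains no sample point. Let $T(z)=z+\phi_r(z-p)\mathbf e_1$ on this ball and $T(z)=z$ elsewhere, where $\phi_r$ is as in (b) and $\mathbf e_1$ is the first coordinate vector. Then $\|T\|_{C^k}\lesssim1$ and $\hGME(T)=0$. Since $|\partial_1T(p)|=1+r^{k-1}$, we have $\Delta(T)\ge2r^{k-1}$.
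\end{proof}

\section{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}

\begin{proof}
For the upper bound, constants may also depend on $\lambda_*$. Center $x$ and $T$ under $\mu$, and replace $\R^D$ by the span of $\M$. The covariance $\Sigma_0$ of $\mu$ then satisfies $\Sigma_0\succeq\lambda_*I$. Define
\[
G=\Big(\int T(x)\,x^\top d\mu\Big)\Sigma_0^{-1},\qquad w(x)=T(x)-Gx,\qquad g=G^\top w,\qquad E=G^\top G-I .
\]
Then $\|G\|_{\rm op}$, $\|w\|_{C^k}$ and $\|g\|_{C^k}$ are $\lesssim1$. The coordinates of $w$ and $g$ are orthogonal in $L^2(\mu)$ to those of $x$. Hence the four terms of
\[
K(x,y)=\langle x,Ey\rangle+\langle x,g(y)\rangle+\langle g(x),y\rangle+\langle w(x),w(y)\rangle
\]
are orthogonal in $L^2(\mu^2)$. Lemma~\ref{lem:factor}(a) gives $\lambda_*\|E\|_{\rm op}\le\delta$ and $\sqrt{\lambda_*}\,\|g\|_{L^2(\mu)}\le\delta$. On the diagonal, $|w|^2=\kappa-\langle x,Ex\rangle-2\langle x,g\rangle$, so $\|w\|_{L^4(\mu)}^2\lesssim\delta$.

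Let $\zeta$ be a vector-valued map with $\|\zeta\|_{C^k}\lesssim1$, and let $p\in\{2,4\}$. By \eqref{eq:omega} and \eqref{eq:dyadic}, $\|\omega_j*\tilde\zeta\|_p\lesssim\min\{2^j\|\zeta\|_{L^p(\mu)},2^{-(k-1)j}\}$. Summing with \eqref{eq:sum} gives $\|d\zeta\|_{L^p(\mu)}\lesssim\|\zeta\|_{L^p(\mu)}^{1-1/k}$. Since $B_x(v)=\langle v,Ev\rangle+2\langle v,dg_x(v)\rangle+|dw_x(v)|^2$,
\[
\int A\,d\mu\lesssim\|E\|_{\rm op}^2+\|dg\|_{L^2(\mu)}^2+\|dw\|_{L^4(\mu)}^4\lesssim\delta^{2-2/k}\lesssim\eps^{1-1/k}.
\]

For the lower bound, return to the original data. Identify the affine hull of $\M$ isometrically with a subspace of $\R^d$, sending its point nearest the origin to $0$. Choose the first axis so that the tangential gradient $\nabla_\M x_1$ does not vanish identically. For $0<h\le1$ let
\[
T_h(x)=x+c\,h^k\sin(x_1/h)\,\mathbf e_1 .
\]
For small $c$ we have $T_h\in\Enc^k_{2\Lambda}$ and $|f|\le h^k$, so $\GME(T_h)\le h^{2k}$. With $a=c\,h^{k-1}\cos(x_1/h)$, the distortion is $B_x(v)=(2a+a^2)v_1^2$. By \eqref{eq:AB},
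\[
\int A\,d\mu\gtrsim h^{2k-2}\int\cos^2(x_1/h)\,|\nabla_\M x_1|^4\,d\mu .
\]
By the coarea formula, the image of the measure $|\nabla_\M x_1|^4\mu$ under $x_1$ is absolutely continuous. The Riemann-Lebesgue lemma shows that the last integral tends to $\frac12\int|\nabla_\M x_1|^4d\mu>0$ as $h\to0$. Taking $h=\eps^{1/(2k)}$ completes the proof.
\end{proof}

\end{document}
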